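# Exact Convergence Rates of Expected Improvement: The Incumbent as a Finite-Difference Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected improvement (EI) with a stochastic kriging (SK) surrogate requires an incumbent value. Wang et al. (2026) study the incumbents $\min_x\{\mu_n(x)-c\sigma_n(x)\}$ and select $c$ by minimizing an upper bound on simple regret. That bound grows with $c$ once $c$ exceeds the confidence width, and it is never better than $T^{-1/2}$ for a budget of $T$ replications. We determine how the regret itself depends on $c$, under unknown heteroscedastic noise, for Matérn kernels with $\nu>\max\{2,d/2\}$ and a nondegenerate interior minimizer. For $c=T^\alpha$ we find the exact regret exponent. The posterior-mean minimizer attains it, and no terminal rule improves it. Up to a threshold the regret is $\widetilde\Theta(1/(c\sqrt T))$, so more optimism gives faster convergence. If $d<4\nu/(\nu-2)$, the choice $c=T^{1/2-1/\nu}$ attains the dimension-free Polyak–Tsybakov rate $T^{-(\nu-1)/\nu}$, which is optimal among all algorithms. The same choice attains the global minimax rate $T^{-\nu/(2\nu+d)}$ over objectives with interior minimizers. If $d>4\nu/(\nu-2)$, no coefficient in the range studied attains the local optimum. All rates are sharp up to logarithmic factors. The main tool is an SK confidence bound of polylogarithmic width on the adaptive design that EI generates.

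## 1 Introduction

Continuous simulation optimization has two main families of methods. Surrogate-based methods such as EI search globally, but their guarantees deteriorate with the dimension and stop at $T^{-1/2}$. Stochastic approximation searches locally. At a nondegenerate minimizer of an objective with smoothness $\nu>2$, it reaches an optimality gap of order $T^{-(\nu-1)/\nu}$ (Polyak and Tsybakov 1990). This suggests using EI to find the right basin and a local method to finish. We show that, below a critical dimension, EI can do both, and that its incumbent decides whether it does.

Our starting point is the framework of Wang et al. (2026). They ask how the incumbent, the replication size and the final recommendation should be chosen, and they answer by minimizing a regret certificate. For Matérn kernels their guarantee is $\widetilde O(T^{-(2\nu-d)/(4\nu+2d)})$. Their experiments often converge faster than this. Since a certificate is only an upper bound, it leaves open which incumbent is best and how fast EI can converge.

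The following heuristic explains our answer. Let $\Delta(x)$ be the optimality gap. With coefficient $c$, EI keeps the posterior standard deviation below a profile of order $s+\Delta(x)/c$, where the level $s$ falls as the budget is spent. Near a quadratic minimum this profile is flat up to distance $\sqrt{cs}$. The surrogate therefore learns the slope with error $s/\sqrt{cs}$, and the regret is the square of this error, $s/c$. Thus $\sqrt{cs}$ acts as a Kiefer–Wolfowitz finite-difference width. Two effects limit the benefit of a large $c$. A wide difference incurs bias, and resolving distant regions to accuracy $1/c$ consumes budget. Which effect comes first depends on the dimension.

We make three contributions.

1. We determine the regret exponent as a function of the incumbent coefficient, with a matching lower bound for every terminal rule (Theorem 6.1).
2. We identify one coefficient that is both locally and globally optimal, and a critical dimension above which local optimality is lost (Theorem 6.2).
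3. We prove an SK confidence bound of width $O(\log^{3/2}T)$ on the EI design (Theorem 4.4). It requires no sample splitting, restarts or forced exploration.

For the Matérn-5/2 kernel used in the experiments of Wang et al. (2026), the rates compare as follows, up to logarithmic factors.

| | $d=2$ | $d=4$ |
|---|---|---|
| Certificate of Wang et al. (2026) | $T^{-3/14}$ | $T^{-1/18}$ |
| $c=T^{1/10}$, interior minimizers (optimal) | $T^{-5/14}$ | $T^{-5/18}$ |
| $c=T^{1/10}$, nondegenerate interior minimizer (optimal) | $T^{-3/5}$ | $T^{-3/5}$ |

Sections 2 and 3 cover earlier work and background. Section 4 gives the procedure and the confidence bound. Section 5 bounds the regret from both sides, and Section 6 derives the rates and design choices. Section 7 concludes. All proofs are in the Appendix.

## 2 Related Works

### 2.1 EI and Gaussian process bandits

Jones et al. (1998) popularized EI, and Bull (2011) gave its noise-free rates. Versions for stochastic simulation include those of Huang et al. (2006) and Picheny et al. (2013). The closest work is Wang et al. (2026). We use their search procedure, their tail-ratio argument for the EI function, and their device of revealing each sample variance before the sample mean.

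The global minimax rate is known from the lower bound of Scarlett et al. (2017) and the analysis of maximum variance reduction by Vakili et al. (2021). Kim et al. (2026) add forced exploration to an arbitrary acquisition rule and obtain $\widetilde O(T^{-\nu/(2\nu+2d)})$ for the posterior-mean recommendation. Iwazaki (2025) exploits quadratic growth to prove $\widetilde O(\sqrt T)$ cumulative regret for GP-UCB under a Gaussian process prior. Wang and Zhang (2023) show that polynomial optimism makes the cumulative regret of GP-UCB suboptimal. We find that it helps simple regret.

Polylogarithmic confidence widths fail for general kernels and adaptive designs (Lattimore 2023, Hu and Simchi-Levi 2026). Our bound uses both the Matérn kernel and the structure of the EI design.

### 2.2 Local rates

The local theory goes back to Kiefer and Wolfowitz (1952), Fabian (1967), Chen (1988), and Polyak and Tsybakov (1990). Belitser et al. (2012) attain the optimal rate with a two-stage design. Shamir (2013) shows that, for quadratic objectives, sampling away from the optimum permits simple regret below $T^{-1/2}$. The instance-dependent bounds of Wang et al. (2018) for global search stop at $T^{-1/2}$.

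Each of our two optimal rates was therefore known to be attainable by a method built for it. To our knowledge, no rate faster than $T^{-1/2}$ was known for noisy EI at a nondegenerate interior minimizer, nor was the dependence of the rate on the incumbent.

### 2.3 Sources of the techniques

Local bounds on information gain appear in Janz et al. (2020), Iwazaki (2025), and Wang and Zhang (2023). The last paper also bounds posterior variances from below with bump functions. Lemma 4.3 is a Caccioppoli inequality with a tail term, in the spirit of Di Castro et al. (2016). Energy localization for kernel interpolation was developed by Hangelbroek et al. (2010). Our local length scale resembles the critical radius of Shen (1995).

## 3 Preliminaries

### 3.1 Kernel, Objectives and Noise

We minimize $f$ over a compact set $\mathcal X\subset\mathbb R^d$. Except in Section 6.3, $k$ is a Matérn kernel with known hyperparameters, $k(x,x)=1$, and
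$$\nu>a:=\max\{2,d/2\}.$$
The rate of Wang et al. (2026) also requires $\nu>d/2$. After a linear change of coordinates, the reproducing kernel Hilbert space (RKHS) $\mathcal H$ on $\mathbb R^d$ has squared norm
$$\|u\|^2=\text{const}\cdot\int(1+|\zeta|^2)^p|\hat u(\zeta)|^2\,d\zeta,\qquad p=\nu+d/2 .$$
Every RKHS function on $\mathcal X$ extends to $\mathcal H$ with the same norm. Since $\nu>2$, $\mathcal H$ embeds continuously in the functions with bounded continuous derivatives up to order two.

Write $f^\star=\min_{\mathcal X}f$ and $\Delta=f-f^\star$, and let $x^\star$ be a minimizer. Let $B(z,R)$ denote a closed ball. Fix $r_0>0$ and put $\mathcal I=\{x:B(x,r_0)\subset\mathcal X\}$. For positive constants $B_f,\Delta_0,\lambda$, define
$$\mathcal F=\{f:\|f\|\le B_f,\ \Delta\ge\Delta_0\text{ on }\mathcal X\setminus\mathcal I\},$$
$$\mathcal Q=\{f\in\mathcal F:\Delta(x)\ge\lambda|x-x^\star|^2\text{ on }\mathcal X\}.$$
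Every $f\in\mathcal H$ whose minimizers are interior lies in some class $\mathcal F$. If the minimizer is also unique and has a positive definite Hessian, $f$ lies in some class $\mathcal Q$. Other local minima are allowed. We write $\mathcal Q'$ for $\mathcal Q$ with constants $2B_f$, $\Delta_0/2$ and $\lambda/2$.

A replication at $x$ is an independent $N(f(x),v(x))$ variable, where $0<v_\star\le v(x)\le V_\star$. The algorithm knows neither $v$ nor these bounds.

Throughout, $L=\log T$ and $T$ is sufficiently large. The letter $C$ denotes constants that depend only on the fixed parameters of the model, the classes and the algorithm. In lower bounds they may also depend on $f$. The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $L$.

For $\psi\in C_c^\infty$, put $\psi_{z,R}=\psi((\cdot-z)/R)$. Scaling gives
$$\|\psi_{z,R}\|\le C_\psi R^{-\nu},\qquad 0<R\le1. \tag{1}$$

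**Lemma 3.1.** *Let $0<R\le1$. The functions $k(\cdot,x)$, $x\in B(z,R)$, lie within distance $CR^\nu$ of a subspace of $\mathcal H$ of dimension at most $C$. Moreover, every $u\in\mathcal H$ satisfies*
$$\sup_{B(z,R)}|\nabla u|\le C\Big(R^{-1}\sup_{B(z,R)}|u|+R^{\nu-1}\|u\|\Big). \tag{2}$$

### 3.2 Stochastic Kriging and Expected Improvement

Each selected point $x_i$ receives $b$ replications, with sample mean $\bar Y_i$ and sample variance $S_i^2$. Fix a variance floor $v_0>0$ and set $w_i=b/\max\{v_0,S_i^2\}$. Let $\mu_n$ and $\sigma_n$ be the SK posterior mean and standard deviation after $n$ points, with zero prior mean and noise variances $1/w_i$ (Ankenman et al. 2010). Define
$$\langle u,u'\rangle_n=\langle u,u'\rangle+\sum_{i\le n}w_iu(x_i)u'(x_i),\qquad e_n=\mu_n-f,\qquad \varepsilon_i=\bar Y_i-f(x_i).$$
The standard variational form of the kriging equations is
$$\sigma_n(x)=\sup_{u\ne0}\frac{|u(x)|}{\|u\|_n},\qquad \langle e_n,u\rangle_n=\sum_{i\le n}w_i\varepsilon_iu(x_i)-\langle f,u\rangle. \tag{3}$$
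Taking $u=k(\cdot,x)$ shows that, within the budget,
$$1\ge\sigma_n(x)\ge s_{\min}:=(1+T/v_0)^{-1/2}.$$
For an incumbent $\xi$, the EI function is
$$\mathrm{EI}_n(x;\xi)=\sigma_n(x)\,\tau\!\left(\frac{\xi-\mu_n(x)}{\sigma_n(x)}\right),\qquad\tau(z)=z\Phi(z)+\phi(z).$$

### 3.3 Information Gain

For an index set $J$, let
$$\Gamma(J)=\log\det\big(I+[\sqrt{w_iw_j}\,k(x_i,x_j)]_{i,j\in J}\big).$$
This function is monotone and subadditive in $J$. For $A\subset\mathbb R^d$, write $\Gamma_n(A)=\Gamma(\{i\le n:x_i\in A\})$.

**Lemma 3.2.** *Let $b\le CL$. For every $J$,*
$$\sum_{i\in J}w_i\sigma_{i-1}^2(x_i)\le CL\,\Gamma(J). \tag{4}$$
*If $x_i\in B(z,R)$ and $\sigma_{i-1}(x_i)\ge t>0$ for all $i\in J$, then*
$$\Gamma(J)\le CL^2(1+Rt^{-1/\nu})^d. \tag{5}$$

## 4 The EI Procedure and Localized SK Confidence

### 4.1 The Procedure

**Algorithm 1.** Choose $b=\Theta(\log T)$ and a coefficient $c$, and put $N=\lfloor T/b\rfloor$. For $n=0,\dots,N-1$:

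1. Compute $\xi_n=\min_{x\in\mathcal X}\{\mu_n(x)-c\sigma_n(x)\}$.
2. Select $x_{n+1}\in\arg\max_{x\in\mathcal X}\mathrm{EI}_n(x;\xi_n)$.
3. Run $b$ replications at $x_{n+1}$ and update the SK model.

Return $\hat x_T\in\arg\min_{x\in\mathcal X}\mu_N(x)$. Ties are broken by any measurable rule.

The search is the generic procedure of Wang et al. (2026), with a constant coefficient and their replication order. The recommendation differs from theirs, which is restricted to sampled points. Our lower bounds cover both.

Put $c^\star=T^{1/2-1/\nu}$. Sections 4 and 5 work under the following condition.

**Condition (S).** We have $c\ge L^{2\nu/(\nu-a)}$. In addition, either $f\in\mathcal Q$, or $f\in\mathcal F$ and $c\ge c^\star$.

### 4.2 The Uncertainty Profile

Define
$$\omega_s(x)=s+\frac{2\Delta(x)}c,\qquad s_n=\max_{x\in\mathcal X}\Big\{\sigma_n(x)-\frac{2\Delta(x)}c\Big\}.$$
The level $s_n$ is nonincreasing and lies in $[s_{\min},1]$. By definition, $\sigma_n\le\omega_{s_n}$ on $\mathcal X$. We call the first $n$ points *$s$-admissible* if
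$$\sigma_{i-1}(x_i)\ge\omega_s(x_i)/8\qquad\text{for all }i\le n.$$
Admissibility is preserved when $s$ decreases. The next lemma shows that a weak bound on the prediction error forces EI to sample close to the profile.

**Lemma 4.1.** *If $|e_n|\le c\,\omega_{s_n}/4$ on $\mathcal X$, then $\sigma_n(x_{n+1})\ge\omega_{s_n}(x_{n+1})/8$.*

The profile has a natural local length scale. For $s\in[s_{\min},1]$, put
$$h=c^{-1/(\nu-2)},\qquad\rho_s(x)=(\omega_s(x)+h^\nu)^{1/\nu}.$$

**Lemma 4.2.** *For $x,y\in\mathcal X$,*
$$|\nabla f(x)|^2\le C\Delta(x),\qquad\Delta(y)\le2\Delta(x)+C|x-y|^2, \tag{6}$$
$$\rho_s(y)^\nu\le C\rho_s(x)^\nu\big(1+|x-y|/\rho_s(x)\big)^2. \tag{7}$$
*If the first $n$ points are $s$-admissible, then for every $K\ge1$ and $z\in\mathcal X$,*
$$\Gamma_n\big(B(z,K\rho_s(z))\big)\le C_KL^3. \tag{8}$$

The total information gain may be polynomial in $T$. By (8), it is polylogarithmic on every ball of the local scale.

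### 4.3 Confidence Bound for SK Prediction

To use (8), we must show that distant observations have little effect on the local error. The following deterministic lemma holds for arbitrary points and weights.

**Lemma 4.3.** *Fix $0\le q<2\nu+d$ and a smooth $\psi$ supported in $B(0,1)$ with $0\le\psi\le1$. Let $e\in\mathcal H$ and $0<R\le1$. Suppose that $|\langle e,u\rangle_n|\le\beta\|u\|_n$ for all $u\in\mathcal H$ supported in $B(z,2R)$. Then*
$$\|\psi_{z,R}\,e\|_n\le C_{\psi,q}\Big(\beta+R^{-\nu}\sup_{y\in\mathbb R^d}\frac{|e(y)|}{(1+|y-z|/R)^q}\Big).$$

Admissibility now yields a confidence bound, and that bound makes the next point admissible. Induction gives the following theorem.

**Theorem 4.4.** *Under Condition (S), there is an event $\mathcal G$ of probability at least $1-1/T$ on which the following hold for all $n\le N$.*

*(a) The first $n$ points are $s_n$-admissible.*

*(b) For each $z\in\mathcal I$, some $\tilde e\in\mathcal H$ equals $e_n$ on $B(z,s_n^{1/\nu})$ and satisfies $\|\tilde e\|_n\le CL^{3/2}$. In particular,*
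$$|\mu_n(z)-f(z)|\le CL^{3/2}\sigma_n(z),\qquad z\in\mathcal I.$$

*(c) $\sup_{\mathcal X}|e_n|\le CL^{3/2}(s_n+1/c)^{1-a/\nu}$.*

## 5 Matching Simple-Regret Bounds

### 5.1 From the Profile Level to Simple Regret

The regret is governed by
$$\Psi(s)=\max\{s/c,\ s^{2-2/\nu}\}.$$
The first term is the squared slope error at width $\sqrt{cs}$. The second is the smallest squared slope error that smoothness $\nu$ permits at accuracy $s$.

**Lemma 5.1.** *On $\mathcal G$,*
$$s_N\le C(L^3/T)^{\nu/(2\nu+d)},\qquad\Delta(\hat x_T)\le CL^{3/2}s_N.$$
*If $f\in\mathcal Q$, then also $\Delta(\hat x_T)\le CL^3\Psi(s_N)$.*

A *terminal rule* is any possibly randomized map from the search data to $\mathcal X$. A rule that always returns $x^\star$ has zero regret at $f$, so a lower bound for all rules must involve a second objective.

**Lemma 5.2.** *Let $f\in\mathcal Q$, and let $\underline s\ge s_{\min}$ be a deterministic number with $s_N\ge\underline s$ on $\mathcal G$. There is $f_T\in\mathcal Q'$ with $\|f_T-f\|\le CL^{-2}$ and the following property. Under $f$ or under $f_T$, every terminal rule has simple regret at least $\Psi(\underline s)/(CL^4)$ with probability at least $2/5$.*

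### 5.2 From the Budget to the Profile Level

Put $m=2+d/\nu$. The cost of reaching level $s$ is
$$\mathcal N(s)=\begin{cases}s^{-2}+c^{d/2}s^{d/2-m}+c^m,&cs\le1,\\ s^{-m},&cs>1.\end{cases}$$
The three terms are the costs of the minimizer itself, of the ball of radius $\sqrt{cs}$ around it, and of the rest of the domain.

**Lemma 5.3.** *If $f\in\mathcal Q$, then $T/(CL^4)\le\mathcal N(s_N)\le CT$ on $\mathcal G$.*

## 6 Design Choices and Regret Rates

### 6.1 The Exact Exponent and the Choice of Recommendation

Let
$$\alpha_1=\frac12-\frac1\nu,\qquad\alpha_2=\frac\nu{2\nu+d},\qquad d^\star=\frac{4\nu}{\nu-2}.$$
Then $\alpha_1<\alpha_2$ if and only if $d<d^\star$. For $\alpha>0$, define
$$\theta(\alpha)=\begin{cases}\dfrac12+\alpha,&\alpha\le\alpha_1\text{ and }\alpha<\alpha_2,\\[2mm]\dfrac{2(\nu-1)(2-\alpha d)}{4\nu-d(\nu-2)},&\alpha_1<\alpha\le\alpha_2,\\[3mm]\dfrac{2(\nu-1)}{2\nu+d},&\alpha>\alpha_2.\end{cases}$$
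This covers every case except $\alpha=\alpha_2$ with $d\ge d^\star$, where the exponent jumps.

**Theorem 6.1.** *Run Algorithm 1 with $c=T^\alpha$, where $\theta(\alpha)$ is defined.*

*(a) Uniformly over $f\in\mathcal Q$, with probability at least $1-1/T$,*
$$f(\hat x_T)-f^\star=\widetilde O\big(T^{-\theta(\alpha)}\big).$$

*(b) For each $f\in\mathcal Q$ there are $f_T\in\mathcal Q'$ with $\|f_T-f\|\to0$ and the following property. Under $f$ or under $f_T$, every terminal rule has simple regret $\widetilde\Omega(T^{-\theta(\alpha)})$ with probability at least $2/5$.*

Thus the posterior-mean minimizer is an optimal recommendation at every such coefficient. A conservative posterior quantile cannot improve its exponent.

### 6.2 Choice of the Incumbent Coefficient

**Theorem 6.2.** *Run Algorithm 1 with $c=T^{1/2-1/\nu}$. With probability at least $1-1/T$:*

*(a) The simple regret is $O(L^3T^{-\nu/(2\nu+d)})$, uniformly over $\mathcal F$.*

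*(b) If $d<d^\star$, it is $\widetilde O(T^{-(\nu-1)/\nu})$, uniformly over $\mathcal Q$.*

*These results are sharp in the following senses.*

*(c) For every $f\in\mathcal Q$, every algorithm has simple regret $\Omega(T^{-(\nu-1)/\nu})$, with probability at least $2/5$, at some member of $\mathcal Q'$ in any fixed RKHS neighborhood of $f$. If $\mathcal I$ has interior points and $\Delta_0/B_f$ is small enough, every algorithm has simple regret $\Omega(T^{-\nu/(2\nu+d)})$, with probability at least $2/5$, at some member of $\mathcal F$.*

*(d) For every $c\ge L^{2\nu/(\nu-a)}$, the lower bound in Theorem 6.1(b) holds with exponent $1/2+\alpha_2$. If $d>d^\star$, this exponent is strictly smaller than $(\nu-1)/\nu$.*

For $d\le4$, parts (a) and (b) apply to every $\nu>2$. The coefficient depends only on $T$ and $\nu$. It requires no knowledge of the RKHS norm, the curvature or the noise levels.

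When $d<d^\star$, the exponent rises to $(\nu-1)/\nu$ at $\alpha_1$, then falls continuously until $\alpha_2$. When $d>d^\star$, it rises toward $1/2+\alpha_2$ and drops abruptly at $\alpha_2$. At that point the cost $c^m$ of the distant regions reaches the whole budget.

The bound on the final coefficient in Wang et al. (2026) has polynomial order $T^{d/(4\nu+2d)}$. A constant coefficient of this order is too large when $\nu<1+\sqrt{1+d}$ and too small when $\nu>1+\sqrt{1+d}$. For Matérn-5/2 it gives $\theta=4/7$ when $d=2$ and $\theta=5/12$ when $d=4$, against the optimum $3/5$.

### 6.3 The Squared-Exponential Kernel

**Theorem 6.3.** *Let $k$ be the squared-exponential kernel, and define $\mathcal Q$ and $\mathcal Q'$ with its RKHS norm. For every $d$ and $0<\alpha<1/2$, both parts of Theorem 6.1 hold with $\theta(\alpha)=1/2+\alpha$.*

For this kernel there is no critical dimension, and the incumbent can bring the exponent arbitrarily close to one.

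## 7 Summary

The incumbent coefficient sets the width over which EI measures the slope near a minimizer. We determined the resulting regret exponent and showed that the posterior-mean minimizer is an optimal recommendation. Below the critical dimension, the coefficient $T^{1/2-1/\nu}$ attains both the global minimax rate and the optimal rate of stochastic approximation.

The results are asymptotic, their logarithmic factors are not optimized, and we report no experiments. They assume known hyperparameters and interior minimizers. They do not cover coefficients that change during the search or remain bounded, or Matérn kernels with $\nu\le\max\{2,d/2\}$.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** Let $j=\lceil\nu\rceil$. Let $P_u$ be the degree-$j$ Taylor polynomial at $z$ of the part of $u$ with frequencies $|\zeta|\le1/R$. On $B(z,R)$,
$$|u-P_u|+R|\nabla(u-P_u)|\le C\int\min\{(R|\zeta|)^{j+1},R|\zeta|\}\,|\hat u(\zeta)|\,d\zeta\le CR^\nu\|u\|.$$
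The last step uses Cauchy–Schwarz and $1<\nu<j+1$. The coefficients of $P_u$ are bounded linear functionals of $u$, and their representers span the required subspace. Equivalence of norms on polynomials gives $\sup|\nabla P_u|\le CR^{-1}\sup|P_u|$ on the ball. This proves (2). ∎

**Lemma 3.2.** The determinant chain rule gives $\Gamma(J)=\sum_{i\in J}\log(1+w_i\tilde\sigma_i^2)$. Here $\tilde\sigma_i^2$ is the variance at $x_i$ given only the earlier observations in $J$, so $\sigma_{i-1}^2(x_i)\le\tilde\sigma_i^2\le1$. Since $w_i\le CL$ and $\log(1+y)\ge y/(1+y)$, (4) follows.

For (5), we may assume $t\le1$. First let $R^{2\nu}\le t^2/(C_1L)$, and put $W=\sum_Jw_i\le T/v_0$. Projection onto the subspace in Lemma 3.1 splits the weighted Gram matrix into two positive semidefinite parts. One has rank at most $C$ and trace at most $W$. The other has trace at most $CWR^{2\nu}$. Hence
$$\Gamma(J)\le C\log(1+W)+CWR^{2\nu}.$$
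By (4), $Wt^2\le CL\,\Gamma(J)$. For large $C_1$ the last term is therefore at most $\Gamma(J)/2$, and $\Gamma(J)\le CL$.

A general ball is covered by $CL^{d/(2\nu)}(1+Rt^{-1/\nu})^d$ such balls. Subadditivity and $d<2\nu$ give (5). ∎

## Appendix B. Proof of Lemma 4.1

Drop the index $n$. At a point $x'$ attaining the maximum that defines $s$, we have $\sigma(x')=\omega_s(x')$. Hence
$$\xi-f^\star\le\Delta(x')+\tfrac c4\omega_s(x')-c\,\omega_s(x')\le-\tfrac34cs.$$

The identity $\tau(-y)=\phi(y)\int_0^\infty te^{-yt-t^2/2}\,dt$ gives $\tau(-2c)\le e^{-3c^2/2}\tau(-c)$. Since $c\ge L^2$, this is less than $s_{\min}\tau(-c)$. EI is at least $s_{\min}\tau(-c)$ at the point defining $\xi$. It is at most $\tau(-2c)$ wherever $\mu-\xi>2c\sigma$. The selected point $x$ therefore satisfies
$$2c\,\sigma(x)\ge\mu(x)-\xi\ge\Delta(x)-\tfrac c4\omega_s(x)+\tfrac34cs=\tfrac12\big(\Delta(x)+cs\big)\ge\tfrac c4\omega_s(x).\qquad∎$$

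## Appendix C. Proof of Lemma 4.2

The first bound in (6) is Glaeser's inequality. For $x\in\mathcal I$, a step of length $t\le r_0$ against the gradient gives $t|\nabla f(x)|\le\Delta(x)+Ct^2$. Take $t=\min\{r_0,\sqrt{\Delta(x)}\}$, or let $t\to0$ if $\Delta(x)=0$. Off $\mathcal I$, use $\Delta\ge\Delta_0$ and the boundedness of $\nabla f$. Taylor's formula then gives the second bound. Only $f\in\mathcal F$ was used here.

Write $\rho=\rho_s$. Since $1/c=h^{\nu-2}\le\rho(x)^{\nu-2}$, (6) implies (7).

Let $y\in\mathcal X\cap B(z,K\rho(z))$. If $\rho(y)\le\rho(z)$, then (7) gives $\rho(z)^\nu\le C_K\rho(y)^{\nu-2}\rho(z)^2$. So $\rho(y)\ge\rho(z)/C_K$ in all cases. Points of this ball with $\omega_s(x_i)\ge h^\nu/C$ therefore have $\sigma_{i-1}(x_i)\ge\rho(z)^\nu/C_K$. By (5), they contribute at most $C_KL^2$.

If $c\ge c^\star$, then $h^\nu\le T^{-1/2}\le Cs_{\min}$, so there are no other points.

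If $f\in\mathcal Q$, the other points lie in $B(x^\star,Ch)$. Divide them into those in $B(x^\star,1/T)$ and those in $O(L)$ dyadic shells. In a shell of radius $r\le Ch$, we have $\omega_s\ge r^2/(Cc)\ge r^\nu/C$. In the central ball, $\omega_s\ge s_{\min}\ge T^{-\nu}$. Each piece contributes at most $CL^2$ by (5), which proves (8). ∎

## Appendix D. Proof of Lemma 4.3

Replace every function $u$ by $R^{-\nu}u(z+R\,\cdot)$. The ball $B(z,R)$ becomes the unit ball, and the weights stay nonnegative. The inner product $\langle\cdot,\cdot\rangle$ now has symbol proportional to $\varphi(\zeta)=(R^2+|\zeta|^2)^p$. Put $\mathcal T=\sup_y|e(y)|(1+|y|)^{-q}$. We must show that $\|\psi e\|_n\le C(\beta+\mathcal T)$.

We use three facts, all uniform in $R\le1$. Here $H^t$ is the usual Sobolev space.

*(i) Norm equivalence.* For $u$ supported in $B(0,2)$, $\|u\|\asymp\|u\|_{H^p}$. Indeed, $\|\hat u\|_\infty\le C\|u\|_{L^2}$, so a small fixed ball of frequencies carries at most half of $\|u\|_{L^2}^2$.

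*(ii) Commutator bound.* For real $\chi\in C_c^\infty$, put $[\chi]=\int(1+|\zeta|)^{2p}|\hat\chi|$. Then $\|\chi u\|_{H^p}\le C[\chi]\|u\|_{H^p}$, and
$$|\langle\chi u,u'\rangle-\langle u,\chi u'\rangle|\le C[\chi]\,\|u\|_{H^{p-1}}\|u'\|_{H^p}.$$
Both follow from Young's convolution inequality. The second uses the mean value bound
$$|\varphi(\zeta)-\varphi(\zeta')|\le C(1+|\zeta-\zeta'|)^{2p}(1+|\zeta|)^{p-1}(1+|\zeta'|)^p.$$

*(iii) Separated supports.* If the supports of $u$ and $u'$ are a positive distance apart, then
$$|\langle u,u'\rangle|\le C\iint\frac{|u(x)||u'(y)|}{|x-y|^{2p+d}}\,dx\,dy. \tag{9}$$
For integer $p$ the form is local, and the left side vanishes. Otherwise, substitute $Y=R^2+|\zeta|^2$ in
$$Y^p=\text{const}\cdot\int_0^\infty\Big(e^{-tY}-\sum_{0\le j<p}\frac{(-tY)^j}{j!}\Big)t^{-1-p}\,dt.$$
The polynomial terms are local and contribute nothing. The exponential term has kernel at most $(4\pi t)^{-d/2}e^{-|x-y|^2/(4t)}$. Integration in $t$ gives (9).

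For $j\ge0$, choose a cutoff $0\le\chi_j\le1$ that equals one on $B(0,2-2^{-j})$, is supported in $B(0,2-2^{-j}+2^{-j-2})$, and has $[\chi_j]\le C^{j+1}$. Put $u_j=\chi_je$. Multiplication by $\chi_j$ is symmetric in the data part of $\langle\cdot,\cdot\rangle_n$, so
$$\|u_j\|_n^2=\langle e,\chi_ju_j\rangle_n+\big\{\langle\chi_ju_{j+1},u_j\rangle-\langle u_{j+1},\chi_ju_j\rangle\big\}-\langle(1-\chi_{j+1})e,\chi_ju_j\rangle.$$
Bound the three terms by the hypothesis, by (ii) and by (9), respectively. The integral in (9) converges because $q<2p$. Using (i), we obtain
$$\|u_j\|_n\le C^{j+1}\big(\beta+\|u_{j+1}\|_{H^{p-1}}+\mathcal T\big).$$
Hölder's inequality and $\|u_{j+1}\|_{L^2}\le C\mathcal T$ give
$$\|u_{j+1}\|_{H^{p-1}}\le C\|u_{j+1}\|_n^{1-1/p}\,\mathcal T^{1/p}.$$
We may assume $e\ne0$. The numbers $y_j=\log\max\{1,\|u_j\|_n/(\beta+\mathcal T)\}$ then satisfy
$$y_j\le C(j+1)+(1-1/p)\,y_{j+1}.$$
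For fixed $e$, (ii) gives $y_j=O(j)$. Iterating the recursion gives $y_0\le C$. Finally, $\psi e=\psi u_0$, and $\|\psi u_0\|_n\le C\|u_0\|_n$ by (i) and (ii). ∎

## Appendix E. Proof of Theorem 4.4

**Step 1: the event.** We use the self-normalized inequality of Abbasi-Yadkori (2012); see also Whitehouse et al. (2023). Let $g_i$ be predictable elements of a separable Hilbert space, with Gram matrices $G_n$. Let $Z_i$ be adapted and conditionally $\varsigma$-sub-Gaussian. With probability at least $1-\delta$, for all $n$ and $u$,
$$\Big|\sum_{i\le n}Z_i\langle g_i,u\rangle\Big|^2\le\varsigma^2\Big(\log\det(I+G_n)+2\log\frac1\delta\Big)\Big(\|u\|^2+\sum_{i\le n}\langle g_i,u\rangle^2\Big).$$

Reveal $S_i^2$ before $\bar Y_i$. They are conditionally independent, so $Z_i=\sqrt{w_i}\,\varepsilon_i$ is conditionally centered Gaussian with variance at most $V_\star/v_0$. For a fixed set $A$, take $g_i=\mathbf 1\{x_i\in A\}\sqrt{w_i}\,k(\cdot,x_i)$, and let $\delta$ be a large negative power of $T$. By (3), for all $n$,
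$$|\langle e_n,u\rangle_n|\le C\big(\Gamma_n(A)+L\big)^{1/2}\|u\|_n\quad\text{whenever }u=0\text{ on }\mathcal X\setminus A. \tag{10}$$

Take a union bound over $A=\mathcal X$, $A=\mathcal X\setminus\mathcal I$, and polynomially many balls. The balls have centers in a $1/T$-net of $\mathcal X$, and their radii are multiples of $1/T$ up to $4$. For $z\in\mathcal X$ and $1/T\le R\le1$, one of them lies between $B(z,2R)$ and $B(z,5R)$.

Since $b=\Theta(L)$, the chi-squared Chernoff bound gives $S_i^2\le C$ for all $i$ with probability at least $1-1/(2T)$. Let $\mathcal G$ be the intersection of these events. It has probability at least $1-1/T$, and on it
$$w_i\asymp b,\qquad\sum_{i\le N}w_i\asymp T. \tag{11}$$

Work on $\mathcal G$ and assume (a) at time $n$; it is vacuous at $n=0$. Write
$$e=e_n,\qquad s=s_n,\qquad\rho=\rho_s,\qquad\bar\rho=(s+1/c)^{1/\nu}.$$
On $\mathcal X$ we have $\sigma_n\le\rho^\nu\le C\bar\rho^\nu$. A small constant $\bar\rho_0\le1$ will be fixed in Step 4.

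If $\bar\rho>\bar\rho_0$, then $s\ge1/C$, and (5) gives $\Gamma_n(\mathcal X)\le CL^2$. Taking $u=e$ in (10) gives $\|e\|_n\le CL$, which proves (b) and (c).

So assume $\bar\rho\le\bar\rho_0$. Put $q=\nu+d+a<2\nu+d$ and $D(x)=\operatorname{dist}(x,\mathcal I)$. Note that $\{D\le r_0\}\subset\mathcal X$. Define
$$\Omega(x)=\rho(x)^\nu+\bar\rho^{\,\nu-a}D(x)^a,\qquad M=\sup_{\mathcal X}\frac{|e|}{\Omega},\qquad E=\sup_{\mathcal X}|e|,\qquad E_\infty=\sup_{\mathbb R^d}|e|.$$
These suprema are finite, and $E\le CM\bar\rho^{\,\nu-a}$. We show that $M\le CL^{3/2}$.

**Step 2: the boundary and the exterior.** Sampled points outside $\mathcal I$ have $\sigma_{i-1}(x_i)\ge\bar\rho^\nu/C$. By (5) and (10), every $u$ that vanishes on $\mathcal I$ satisfies
$$|\langle e,u\rangle_n|\le\beta_0\|u\|_n,\qquad\beta_0=CL\bar\rho^{-d/2}\le CL\bar\rho^{-a}.$$

Let $R_1\le\min\{1,r_0/40\}$. Take a smooth partition of unity $\pi_j=\pi_{z_j,R_1}$ on $\mathbb R^d$, where $\pi$ is fixed and supported in the unit ball, and the $z_j$ form a lattice of spacing proportional to $R_1$. Put
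$$\eta=1-\sum_{D(z_j)\le r_0/2}\pi_j.$$
The sum has at most $CR_1^{-d}$ terms. We have $\eta=0$ on $\{D\le r_0/2-R_1\}$ and $\eta=1$ on $\{D\ge3r_0/4\}$. Now
$$\|\eta e\|_n^2=\langle e,\eta e\rangle_n-\sum_{D(z_j)\le r_0/2}\langle\pi_je,\eta e\rangle_n.$$
The first term is at most $\beta_0\|\eta e\|_n$. The summands are of two kinds.

- If $D(z_j)\le r_0/4$, the supports of $\pi_j$ and $\eta$ are at least $r_0/5$ apart. The data part vanishes, and (9) bounds the summand by $CE\|\eta e\|_n$.
- Otherwise, $B(z_j,2R_1)$ misses $\mathcal I$ and $B(z_j,r_0/2)\subset\mathcal X$. Lemma 4.3 gives $\|\pi_je\|_n\le C(\beta_0+R_1^{-\nu}E+R_1^{q-\nu}E_\infty)$.

Since $q-\nu-d=a$, summation gives
$$\|\eta e\|_n\le C_{R_1}(\beta_0+E)+CR_1^aE_\infty,$$
where the last constant does not depend on $R_1$. Outside $\mathcal X$ we have $e=\eta e$, so $E_\infty\le E+\|\eta e\|_n$. Fix $R_1$ small enough to absorb the last term. Then
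$$\|\eta e\|_n+E_\infty\le C\bar\rho^{-a}(L+M\bar\rho^\nu). \tag{12}$$
For $z\in\mathcal X$ with $D(z)\ge3r_0/4$, (3) now gives
$$|e(z)|\le\sigma_n(z)\|\eta e\|_n\le C\,\Omega(z)(L+M\bar\rho^\nu). \tag{13}$$

**Step 3: the remaining points.** Let $D(z)\le3r_0/4$. By (6), there is a constant $r_1\le r_0/4$ with the following property. If $|y-z|\le r_1$ and $y\notin\mathcal I$, then $\Delta(z)\ge\Delta_0/4$, and hence $\bar\rho\le C\rho(z)$. For such $y$,
$$\bar\rho^{\,\nu-a}D(y)^a\le C\bar\rho^{\,\nu-a}D(z)^a+C\rho(z)^{\nu-a}|y-z|^a.$$
For $y\in\mathcal I$ the left side is zero. Together with (7) and $a\ge2$, this gives
$$\Omega(y)\le C\,\Omega(z)\big(1+|y-z|/\rho(z)\big)^a,\qquad|y-z|\le r_1. \tag{14}$$

Let $K\ge2$ and $R=K\rho(z)$. Then $R\ge1/T$, and $R\le1$ if $\bar\rho_0$ is small in terms of $K$. By (8) and (10), Lemma 4.3 applies with $\beta=C_KL^{3/2}$. Choose $\psi=1$ on $B(0,1/2)$. The tail term in that lemma has two parts.

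- By (14), the points with $|y-z|\le r_1$ contribute at most $CK^{a-\nu}M\,\Omega(z)/\rho(z)^\nu$.
- By (12), the other points contribute at most $CR^{q-\nu}E_\infty\le C_K(L+M\bar\rho^\nu)$.

Therefore
$$\|\psi_{z,R}\,e\|_n\le C_K(L^{3/2}+M\bar\rho^\nu)+CK^{a-\nu}M\,\frac{\Omega(z)}{\rho(z)^\nu}, \tag{15}$$
where the last constant does not depend on $K$.

**Step 4: closing the induction.** In Step 3, $|e(z)|\le\rho(z)^\nu\|\psi_{z,R}e\|_n$. Hence (13) and (15) give
$$M\le C_K(L^{3/2}+M\bar\rho^\nu)+CK^{a-\nu}M.$$
Since $a<\nu$, we can fix $K$ with $CK^{a-\nu}\le1/4$. Then fix $\bar\rho_0$ with $C_K\bar\rho_0^\nu\le1/4$. This gives $M\le CL^{3/2}$ and proves (c). For $z\in\mathcal I$ we have $\Omega(z)=\rho(z)^\nu$, so (15) proves (b) with $\tilde e=\psi_{z,R}e$.

On $\mathcal I$, (b) gives $|e|\le CL^{3/2}\omega_s$. On $\mathcal X\setminus\mathcal I$ we have $\omega_s\ge\bar\rho^\nu/C$, so (c) gives $|e|\le CL^{3/2}c^{a/\nu}\omega_s$. Condition (S) states that $c^{1-a/\nu}\ge L^2$. Both bounds are therefore at most $c\,\omega_s/4$. Lemma 4.1 and $s_{n+1}\le s_n$ give (a) at time $n+1$. ∎

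## Appendix F. Proof of Lemma 5.1

Write $s=s_N$, $e=e_N$ and $\hat x=\hat x_T$. Admissibility, (4), (5) and (11) give $Ts^2\le CL^3s^{-d/\nu}$. This is the first claim.

Since $\hat x$ minimizes $\mu_N$,
$$\Delta(\hat x)\le e(x^\star)-e(\hat x). \tag{16}$$
The right side tends to zero by Theorem 4.4(c), so $\hat x\in\mathcal I$. Part (b) then gives $\Delta(\hat x)\le CL^{3/2}(s+\Delta(\hat x)/c)$. Since $c\ge L^2$, the second claim follows.

Let $f\in\mathcal Q$, and put $t=\min\{s^{1/\nu},\sqrt{cs}\}$, so that $\Psi(s)=(s/t)^2$. For large $T$,
$$|\hat x-x^\star|\le CL^{3/4}\sqrt s\le t\le r_0.$$
On $B(x^\star,t)$, (6) gives $\sigma_N\le s+Ct^2/c\le Cs$. Take $\tilde e$ from Theorem 4.4(b) at $z=x^\star$. On this ball, $e=\tilde e$ and $|\tilde e|\le CL^{3/2}s$. By (2) and $t^\nu\le s$,
$$\sup_{B(x^\star,t)}|\nabla e|\le CL^{3/2}s/t.$$
Now (16) and quadratic growth give
$$\Delta(\hat x)\le CL^{3/2}\frac st\,|\hat x-x^\star|\le CL^{3/2}\sqrt{\Psi(s)\,\Delta(\hat x)}.\qquad∎$$

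## Appendix G. Proof of Lemma 5.2

We first give a two-point bound that holds for any algorithm.

**Claim.** *For $f\in\mathcal Q$ there is $\epsilon_0>0$ with the following property. Let $\|u\|\le\epsilon_0$ and $\kappa=|\nabla u(x^\star)|$. Put $U=\sum u(X)^2/v(X)$, summed over the locations $X$ of all replications. Then $f+u\in\mathcal Q'$. If $\mathbb P_f(U\le1/25)\ge9/10$, the simple regret is at least $\kappa^2/C$ with probability at least $2/5$, under $f$ or under $f+u$.*

The Hessian of $f$ is at least $2\lambda I$ at $x^\star$, hence at least $\frac32\lambda I$ on a fixed ball around $x^\star$. For small $\epsilon_0$, the Hessian of $f+u$ is at least $\lambda I$ on that ball, and its minimizer is arbitrarily close to $x^\star$. This gives quadratic growth with constant $\lambda/2$ on the ball. Growth outside the ball and the boundary gap follow from $|u|\le\epsilon_0$. So $f+u\in\mathcal Q'$.

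Let $\Delta'$ be the gap function of $f+u$. By (6), every $x\in\mathcal X$ satisfies
$$\kappa\le|\nabla f(x)|+|\nabla(f+u)(x)|+C|x-x^\star|\le C_1\sqrt{\Delta(x)+\Delta'(x)}.$$
Let $A$ be the event that the recommendation has $\Delta<\kappa^2/(2C_1^2)$. On $A$ it has $\Delta'\ge\kappa^2/(2C_1^2)$.

Halt the algorithm before any replication that would take the running sum $U$ above $1/25$. The two halted experiments have Kullback–Leibler divergence at most $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. Under $f$, halting has probability at most $1/10$. Hence $\mathbb P_f(A^c)+\mathbb P_{f+u}(A)\ge4/5$, which proves the Claim.

Now write $s=\underline s$ and $R=\rho_s(x^\star)=(s+h^\nu)^{1/\nu}$. Lemma 5.1 gives $R\le1$. Fix a smooth $\psi$ supported in the unit ball, with $|\psi(y)|\le|y|$ and $|\nabla\psi(0)|=1$. Put
$$\kappa=\epsilon L^{-2}\sqrt{\Psi(s)},\qquad u=\kappa R\,\psi_{x^\star,R}.$$
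Since $s\le R^\nu$ and $1/c\le R^{\nu-2}$, we have $\sqrt{\Psi(s)}\le R^{\nu-1}$. So $\|u\|\le C\epsilon L^{-2}$ by (1).

Next, $r\sqrt{\Psi(s)}\le2(s+r^2/c)$ for all $r\le R$. If $s\le h^\nu$, then $\Psi(s)=s/c$, and this follows from the AM–GM inequality. If $s>h^\nu$, then $\Psi(s)=s^{2-2/\nu}$ and $r\le2s^{1/\nu}$. Quadratic growth now gives $|u|\le C\epsilon L^{-2}\omega_s$ on $\mathcal X$.

On $\mathcal G$ the design is $s$-admissible. By (11), (4) and (8),
$$U\le C\epsilon^2L^{-4}\sum_{x_i\in B(x^\star,R)}w_i\sigma_{i-1}^2(x_i)\le C\epsilon^2.$$
For a small constant $\epsilon$, the Claim applies with $f_T=f+u$. ∎

## Appendix H. Proof of Lemma 5.3

Put $s=s_N$ and $t_r=s+r^2/c$. Considering $r\le\sqrt{cs}$ and $r\ge\sqrt{cs}$ separately gives
$$\max_{0\le r\le1}t_r^{-2}\big(1+rt_r^{-1/\nu}\big)^d\asymp s^{-2}+\max_{0\le r\le1}r^dt_r^{-m}\asymp\mathcal N(s).$$

*Lower bound on $\mathcal N$.* Divide $\mathcal X$ into $B(x^\star,1/T)$ and $O(L)$ dyadic shells around $x^\star$, treating all points at distance above $1/2$ as one shell with $r=1$. In a piece of radius $r$, admissibility and quadratic growth give $\sigma_{i-1}(x_i)\ge t_r/C$. By (4) and (5), the total weight in the piece is at most $CL^3\mathcal N(s)$. Summing and using (11) gives $T\le CL^4\mathcal N(s)$.

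*Upper bound on $\mathcal N$.* Fix $r\le1$. On $B(x^\star,r_0r)\subset\mathcal X$, (6) gives $\sigma_N\le C_1t_r$. Put $R=(C_2t_r)^{1/\nu}$, which is at most one for large $T$. Fix a bump $\psi$ supported in the unit ball, with $0\le\psi\le1=\psi(0)$. For $y\in B(x^\star,r_0r)$, (3) and (1) give
$$(C_1t_r)^{-2}\le\|\psi_{y,R}\|_N^2\le C(C_2t_r)^{-2}+\sum_{x_i\in B(y,R)}w_i.$$
For large $C_2$, each ball $B(y,R)$ therefore carries weight at least $t_r^{-2}/C$. We can choose at least $(1+r/R)^d/C$ disjoint balls of this kind. By (11), $t_r^{-2}(1+rt_r^{-1/\nu})^d\le CT$ for every $r\le1$. ∎

## Appendix I. Proofs of Theorems 6.1 and 6.2

**Theorem 6.1.** Condition (S) holds for large $T$. Note that $\alpha_2=1/m$, and that $d<d^\star$ is equivalent to $d<2m$. We solve the inequalities of Lemma 5.3 for $s=s_N$.

- If $\alpha>\alpha_2$, then $c^m/T\to\infty$. This forces $cs>1$ and $s=\widetilde\Theta(T^{-1/m})$.
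- If $\alpha<\alpha_2$, then $c^m=o(T/L^4)$, which forces $cs\le1$. For $d\ge2m$, the middle term of $\mathcal N$ is $c^m(cs)^{d/2-m}\le c^m$, so $s=\widetilde\Theta(T^{-1/2})$. For $d<2m$,
$$s=\widetilde\Theta\big(\max\{T^{-1/2},\,T^{-(2-\alpha d)/(2m-d)}\}\big),$$
and the second term is larger exactly when $\alpha>\alpha_1$.
- If $\alpha=\alpha_2$ and $d<2m$, then $\mathcal N(s)\le CT$ gives $cs\ge1/C$. The other inequality gives $cs=\widetilde O(1)$. So $s=\widetilde\Theta(T^{-1/m})$, which agrees with the preceding formula.

We have $\Psi(s)=s/c$ exactly when $s^{1-2/\nu}\le1/c$. Substitution gives $\Psi(s_N)=\widetilde\Theta(T^{-\theta(\alpha)})$ in each case. The bounds on $s_N$ are deterministic on $\mathcal G$, so Lemmas 5.1 and 5.2 prove (a) and (b). ∎

**Theorem 6.2.** Part (a) follows from the first two claims of Lemma 5.1. Part (b) is Theorem 6.1(a) at $\alpha=\alpha_1$.

For the first statement in (c), take $\psi$ as in Appendix G, $R=T^{-1/(2\nu)}$ and $u=\epsilon R^\nu\psi_{x^\star,R}$. Then $\|u\|\le C\epsilon$, and $U\le C\epsilon^2$ for every algorithm. The Claim applies with $\kappa^2=\epsilon^2T^{-(\nu-1)/\nu}$.

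The second statement uses the argument of Scarlett et al. (2017). Under its hypothesis, $\mathcal F$ contains a smooth $f_0$ with $\|f_0\|<B_f$ that equals its minimum on a ball inside $\mathcal I$. Put $R=T^{-1/(2\nu+d)}$, and place $J\asymp R^{-d}$ disjoint balls of radius $R$ in that ball. Under $f_0$, one of them, $B(y,R)$, receives at most $3T/J$ replications in expectation and contains the recommendation with probability at most $3/J$.

With the bump of Appendix H, $f_1=f_0-\epsilon R^\nu\psi_{y,R}$ lies in $\mathcal F$ for small $\epsilon$. The divergence between the two experiments is at most $C\epsilon^2R^{2\nu}T/J\le C\epsilon^2$. By Pinsker's inequality, under $f_1$ the recommendation misses $B(y,R)$ with probability at least $2/5$. Its regret is then at least $\epsilon R^\nu$.

For (d), apply Lemma 5.2 in two cases. If $c^m\le LT$, take $\underline s=s_{\min}$, so that
$$\Psi(\underline s)\ge s_{\min}/c=\widetilde\Omega(T^{-1/2-\alpha_2}).$$
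If $c^m>LT$, Lemma 5.3 forces $cs_N>1$ and $s_N\ge\underline s:=T^{-\alpha_2}/C$. Then $\Psi(\underline s)\ge\underline s^2\ge T^{-1/2-\alpha_2}/C$. Finally, $(\nu-1)/\nu=1/2+\alpha_1$, and $\alpha_2<\alpha_1$ when $d>d^\star$. ∎

## Appendix J. Proof of Theorem 6.3

Since $w_i\le b/v_0$, $\Gamma_N(\mathcal X)$ is at most twice the maximum information gain of $T$ observations with noise variance $v_0$. For this kernel that gain is $O(L^{d+1})$ (Srinivas et al. 2010, Theorem 5).

Inequalities (4), (10) and (11) and Lemma 4.1 do not use the Matérn form. By (10), $\|e_n\|_n=\widetilde O(1)$ for all $n$, so Lemma 4.1 applies at every step. Then (4) gives
$$\sum_{i\le N}w_i\,\omega_{s_N}(x_i)^2=\widetilde O(1), \tag{17}$$
and hence $s_N=\widetilde\Theta(T^{-1/2})$.

The squared-exponential RKHS embeds continuously in every Matérn RKHS. Thus (6) holds, and (2) holds for every $\nu$. Choose $\nu$ with $\alpha<1/2-1/\nu$. The argument of Appendix F from (16) onward, with $\tilde e=e_N$, gives regret
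$$\widetilde O\big(s_N/c+s_N^{2-2/\nu}\big)=\widetilde O(T^{-1/2-\alpha}).$$

For the lower bound, let $u$ be the multiple of $\partial_1k(\cdot,x^\star)$ with $|\nabla u(x^\star)|=\kappa$. Then $\|u\|\le C\kappa$, and on $\mathcal X$,
$$|u(x)|\le C\kappa|x-x^\star|\le C\kappa\sqrt{c/s_{\min}}\;\omega_{s_N}(x).$$
By (17), $U=\widetilde O(\kappa^2c/s_{\min})$ with probability at least $1-1/T$. The Claim in Appendix G uses only the $C^2$ embedding, so it applies with $\kappa^2=\widetilde\Theta(T^{-1/2-\alpha})$. ∎

## References

- Abbasi-Yadkori Y (2012) *Online learning for linearly parametrized control problems.* PhD thesis, University of Alberta.
- Ankenman B, Nelson BL, Staum J (2010) Stochastic kriging for simulation metamodeling. *Oper. Res.* 58.
- Belitser E, Ghosal S, van Zanten H (2012) Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.* 40.
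- Bull AD (2011) Convergence rates of efficient global optimization algorithms. *JMLR* 12.
- Chen H (1988) Lower rate of convergence for locating a maximum of a function. *Ann. Statist.* 16.
- Di Castro A, Kuusi T, Palatucci G (2016) Local behavior of fractional $p$-minimizers. *Ann. Inst. H. Poincaré C* 33.
- Fabian V (1967) Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* 38.
- Hangelbroek T, Narcowich FJ, Ward JD (2010) Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42.
- Hu H, Simchi-Levi D (2026) Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.
- Huang D, Allen TT, Notz WI, Zeng N (2006) Global optimization of stochastic black-box systems via sequential kriging meta-models. *J. Global Optim.* 34.
- Iwazaki S (2025) Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.
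- Janz D, Burt DR, González J (2020) Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*.
- Jones DR, Schonlau M, Welch WJ (1998) Efficient global optimization of expensive black-box functions. *J. Global Optim.* 13.
- Kiefer J, Wolfowitz J (1952) Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* 23.
- Kim H, Hong J, Lee K (2026) Exploration strategies for Gaussian process bandit optimization with inference regret guarantees. arXiv:2610.16187.
- Lattimore T (2023) A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Picheny V, Ginsbourger D, Richet Y, Caplin G (2013) Quantile-based optimization of noisy computer experiments with tunable precision. *Technometrics* 55.
- Polyak BT, Tsybakov AB (1990) Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* 26.
- Scarlett J, Bogunovic I, Cevher V (2017) Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
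- Shamir O (2013) On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Shen Z (1995) $L^p$ estimates for Schrödinger operators with certain potentials. *Ann. Inst. Fourier* 45.
- Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- Vakili S, Bouziani N, Jalali S, Bernacchia A, Shiu D (2021) Optimal order simple regret for Gaussian process bandits. arXiv:2108.09262.
- Wang S, Xia J, Wang H, Ng SH (2026) Principled design of expected improvement for continuous simulation optimization. arXiv:2610.18434.
- Wang W, Zhang X (2023) On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386, revised version.
- Wang Y, Balakrishnan S, Singh A (2018) Optimization of smooth functions with noisy observations: Local minimax rates. arXiv:1803.08586.
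- Whitehouse J, Wu ZS, Ramdas A (2023) On the sublinear regret of GP-UCB. *NeurIPS*.
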